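\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{Iterated Admissibility Generically Refines Proper Rationalizability in Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare iterated admissibility and proper rationalizability in finite games with any number of players and correlated beliefs. In every deterministic game form and every game tree, for almost all utility functions, each iteratively admissible outcome is properly rationalizable, and the inclusion holds at every order of belief. For the same utility functions, common assumption of rationality among the types that express common full belief in respect of preferences yields exactly the iteratively admissible outcomes. Both results extend to incomplete information with private values, when each player's possible utility functions form an open set without relevant ties. Under transference of decisionmaker indifference alone the two concepts share an outcome. Without that condition they need not.
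\end{abstract}

\end{frontmatter}

\section{Introduction}

Iterated admissibility and proper rationalizability both strengthen permissibility by saying which of an opponent's mistakes are the more likely. Under \emph{assumption of rationality} (Brandenburger et al.\ \cite{bfk}, Perea \cite{p12}), a choice that some cautious belief justifies is infinitely more likely than a choice that none justifies. This is forward induction in the normal form, and it leads to iterated admissibility. Under \emph{respect of preferences} (Schuhmacher \cite{sc}, Asheim \cite{a01}), a choice that the opponent ranks higher is infinitely more likely than one she ranks lower. This is the normal form counterpart of backward induction, and it leads to proper rationalizability.

Liu \cite{l18} ends her incomplete information characterization of the first concept by asking what separates it from the second. She remarks that one belief hierarchy can always satisfy both conditions, and the extended version \cite{l18b} calls the two concepts compatible. The remark is correct if only the player herself has to respect preferences. It fails once respect of preferences is to be commonly believed: in Example 3.1 each concept leaves player 2 a single choice, and the two choices differ. Asheim and Perea \cite{ap19} compare the concepts choice by choice, and give a sufficient condition for properly rationalizable choices to be iteratively admissible.

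We show that in terms of outcomes the concepts are generically nested, in the opposite direction. Fix a finite deterministic game form, such as a voting rule or a mechanism, or fix a finite game tree. For almost all utility functions, the game left by $k$ rounds of iterated admissibility has an outcome-preserving copy inside the game left by $k$ rounds of proper rationalizability. We also obtain a valid form of Liu's remark. One can impose common full belief in respect of preferences first, and then let the players assume rationality among the types that remain. This is possible in every finite game, and for generic utilities it gives exactly the iteratively admissible outcomes. The same conclusions hold under incomplete information when the sets of possible utility functions are open and free of relevant ties. Examples show that the restrictions on ties cannot be dropped.

The closest results concern a given tree. In perfect information games without relevant ties, forward induction leads to the backward induction outcome (Reny \cite{r92}, Battigalli \cite{b97}; see also Chen and Micali \cite{cm} and Perea \cite{p18}). Catonini \cite{c20} compares the two kinds of reasoning in more general trees. Meier and Perea \cite{mp} give backward induction reasoning priority over forward induction reasoning and recover the strongly rationalizable outcomes. Our combined concept is a normal form analogue of theirs, and of the priority orderings of Catonini \cite{c19}. These last results do not cover proper rationalizability, and in a one-shot game form their concepts reduce to ordinary rationalizability. For generic trees, strategic stability (Kohlberg and Mertens \cite{km}) provides one proper equilibrium outcome that survives iterated dominance. That argument relies on finiteness of the equilibrium outcomes, which can fail in game forms on an open set of utilities (Govindan and McLennan \cite{gm}).

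Our key observation is that respect of preferences leaves a player's primary belief free on the choices that have survived so far. Proper rationalizability is therefore a slow way of removing redundant choices, whereas iterated admissibility is generically the fastest way. Comparing two procedures as elimination orders follows \cite{cm,p18}. Order independence of weak dominance up to duplicates is due to Marx and Swinkels \cite{ms}; see also Apt \cite{apt04}. We need a round-by-round version with mixed dominance and several utility functions per player, and we prove it by the triangle argument of Takahashi \cite{t95} from the $\lambda$-calculus.

Section 2 introduces the models. Section 3 contains the theorems, their proofs and the examples. Section 4 draws some consequences.

\section{Models}

\subsection{Game forms and utility functions}

\hd{Definition 2.1 (Game form).} A \emph{game form} consists of players $i=1,\dots,n$ with $n\ge2$, nonempty finite choice sets $C_i$, a finite set $Z$ of consequences, and a map $z:C\to\Delta(Z)$, where $C=\prod_iC_i$. We call $z(c)$ the \emph{outcome} of $c$. The form is \emph{deterministic} iff every $z(c)$ is a point mass. It is a \emph{tree form} iff the choices are the pure strategies of a finite game tree, possibly with chance moves and imperfect information, and $z(c)$ is the induced distribution over the set $Z$ of terminal nodes.

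\medskip
A utility function is a vector $v\in\mathbb R^Z$. We write $v(c)$ for its expectation under $z(c)$, and extend this linearly to mixed choices and beliefs. Beliefs about several opponents may be correlated. A \emph{$v$-best reply} of player $i$ is always a best reply within the whole of $C_i$.

Each player has a nonempty set $U_i\subseteq\mathbb R^Z$ of possible utility functions and knows her own. \emph{Complete information} is the case $U_i=\{u_i\}$.

\hd{Definition 2.2 (Admissible and essential choices).} Let $\emptyset\ne D\subseteq C_{-i}$. Choices $c_i,c_i'$ are \emph{$D$-duplicates} iff $z(c_i,d)=z(c_i',d)$ for all $d\in D$. The choice $c_i$ is

\noindent(a) \emph{$v$-admissible on $D$} iff it is a $v$-best reply to some belief with support $D$;

\noindent(b) \emph{$v$-essential on $D$} iff, for some belief in $\Delta(D)$, the $v$-best replies are exactly the $D$-duplicates of $c_i$.

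\hd{Definition 2.3 (Ties and regularity).} A function $v$ is \emph{tie-free} for $i$ iff $v(c_i,d)=v(c_i',d)$ implies $z(c_i,d)=z(c_i',d)$, for all $c_i,c_i'\in C_i$ and $d\in C_{-i}$. The set $U_i$ is \emph{tie-free} iff all its members are. It is \emph{regular} iff it is tie-free and, for all $v\in U_i$ and $c_i\in C_i$, there is $v'\in U_i$ such that $c_i$ is $v'$-essential on every $D$ on which it is $v$-admissible. A single function $v$ is \emph{regular} iff $\{v\}$ is.

\medskip
Any finite game can be described by taking $Z$ to be its set of payoff vectors. The players' utility functions are then tie-free exactly when the game satisfies \emph{transference of decisionmaker indifference} \cite{ms}. Regularity further excludes that an admissible choice has the same payoffs as a mixture of choices with other outcomes. Genericity will always refer to $\mathbb R^Z$, so the ties that are built into the game form are retained.

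A \emph{table} $X$ assigns a nonempty set $X_i(v)\subseteq C_i$ to each $i$ and $v\in U_i$. We put $X_i=\bigcup_vX_i(v)$, $X_{-i}=\prod_{j\ne i}X_j$ and $z(X)=z(\prod_iX_i)$. Inclusions and intersections of tables are taken entry by entry. We say that $X$ \emph{embeds} in $Y$ iff there are maps $f_i:X_i\to Y_i$ such that
\[
z(f_1(c_1),\dots,f_n(c_n))=z(c)\qquad\text{for all }c\in\textstyle\prod_iX_i .
\]
In that case $z(X)\subseteq z(Y)$.

\subsection{Lexicographic epistemic models}

We use the type structures of Liu \cite{l18}, with utility functions restricted to $U_i$, together with the conditions of Perea \cite{p12}, Chapters 5--7.

\hd{Definition 2.4 (Model).} A \emph{model} $M=(\Theta_i,w_i,\beta_i)_i$ has a nonempty finite set $\Theta_i$ of types for each player. Each $\theta_i$ has a utility function $w_i(\theta_i)\in U_i$ and a lexicographic belief $\beta_i(\theta_i)$, that is, a finite sequence of distributions on $C_{-i}\times\Theta_{-i}$.

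The \emph{level} of a profile $(c_{-i},\theta_{-i})$ is the first index at which it has positive probability, or $\infty$ if there is none. A profile is \emph{deemed possible} iff its level is finite, and is \emph{infinitely more likely} than another iff its level is smaller. We require every type to be \emph{cautious}: if it deems $(c_{-i},\theta_{-i})$ possible for one $c_{-i}$, it does so for all $c_{-i}$.

\medskip
Each type has a \emph{ranking} of its own choices, the weak order given by comparing vectors of expected utilities lexicographically. The top choices are \emph{optimal}. A profile $(c_{-i},\theta_{-i})$ is \emph{rational} iff each $c_j$ is optimal for $\theta_j$.

\hd{Definition 2.5 (Respect of preferences).} A type $\theta_i$ \emph{respects preferences} iff it deems $(c_{-i},\theta_{-i})$ infinitely more likely than $(c'_{-i},\theta_{-i})$ whenever it deems $\theta_{-i}$ possible, the choice profiles differ only for one player $j$, and $\theta_j$ prefers $c_j$ to $c_j'$. Every type is \emph{$0$-respectful}. A type is \emph{$(k+1)$-respectful} iff it respects preferences and deems possible only $k$-respectful types. A model is \emph{proper} iff all its types respect preferences.

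\medskip
Put $P^0_i(v)=C_i$. Let $P_i^{k+1}(v)$ consist of the choices that are optimal for a $k$-respectful type with utility function $v$, in some model. These sets decrease in $k$. Let $P_i(v)$ consist of the choices that are optimal for a type with utility function $v$ in some proper model. They are the \emph{properly rationalizable} choices. Indeed, a type expresses common full belief in respect of preferences iff the types reachable from it form a proper model.

Assumption of rationality refers to the types that exist in other models. We make the range of those models explicit. Let $\mathcal M$ be either the class of all models or the class of proper models.

\hd{Definition 2.6 (Assumption of rationality within $\mathcal M$).} Every type in a model of $\mathcal M$ has \emph{degree at least $0$}. Suppose that degree at least $k$ has been defined. A pair $(c_j,\theta_j)$ is \emph{$k$-good} iff $\theta_j$ has degree at least $k$ and $c_j$ is optimal for $\theta_j$. A profile is $k$-good iff all its pairs are. Let $Q_j^{k+1}(v)$ consist of the choices in $k$-good pairs with $w_j(\theta_j)=v$, over all models of $\mathcal M$. A type $\theta_i$ has \emph{degree at least $k+1$} iff it has degree at least $k$ and

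\noindent\textbf{(A1)} for each $c_{-i}\in Q^{k+1}_{-i}$, it deems possible some $k$-good profile $(c_{-i},\theta_{-i})$;

\noindent\textbf{(A2)} each $k$-good profile that it deems possible is infinitely more likely than each profile that is not $k$-good.

\noindent A type expresses \emph{common assumption of rationality within $\mathcal M$} iff it has degree at least $k$ for all $k$. Let $Q_i(v)$ consist of the choices that are optimal for such a type with utility function $v$.

\medskip
For the class of all models we write $A^k$ and $A$ for $Q^k$ and $Q$, and put $A^0=P^0$. This is the usual notion. Lemma 3.5 below confirms that
\begin{equation}\label{ia}
A_i^{k+1}(v)=\{c_i: c_i\text{ is $v$-admissible on }A^\ell_{-i}\text{ for }\ell=0,\dots,k\}.
\end{equation}
Under complete information this is the iterated removal of all weakly dominated choices; it does not matter whether the dominating mixtures use all choices or only the survivors \cite{bfk,apt07}. So $A$ consists of the \emph{iteratively admissible} choices.

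For the class of proper models we write $H^k$ and $H$. Here respect of preferences is commonly believed, and rationality is commonly assumed as far as that allows. Note that $A^1=P^1$ and $H\subseteq H^1=P$.

\section{Comparison}

\hd{Theorem 3.1 (Refinement and equivalence).} \emph{Consider any game form, and let every $U_i$ be regular.}

\noindent\emph{(a) For every $k$, $A^k$ embeds in $P^k$. Also $A$ embeds in $P$. In particular, every iteratively admissible outcome is properly rationalizable.}

\noindent\emph{(b) $A$ and $H$ embed in each other. In particular, $z(H)=z(A)$.}

\hd{Theorem 3.2 (Regularity is generic).} \emph{Let the game form be deterministic or a tree form.}

\noindent\emph{(a) For each player, all utility functions outside a closed Lebesgue-null subset of $\mathbb R^Z$ are regular.}

\noindent\emph{(b) Every nonempty open tie-free set $U_i$ is regular.}

\medskip
The tie-free functions are the complement of finitely many hyperplanes. So (b) applies to an arbitrarily small open neighborhood of any utility function, once these hyperplanes are removed. In a deterministic form it also applies to the set of all cardinal representations of a strict order on $Z$.

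\hd{Theorem 3.3 (Compatibility without regularity).} \emph{For any game form and any sets $U_i$, each $H_i(v)$ is nonempty. If every $U_i$ is tie-free, then $z(A)\cap z(H)\neq\emptyset$, and hence $z(A)\cap z(P)\ne\emptyset$.}

\medskip
The following example shows why the theorems must be about outcomes.

\hd{Example 3.1.} Consider a game of the kind introduced by Reny \cite{r92}, with $Z$ the five payoff vectors:
\[
\begin{array}{c|ccc}
 &b_1&b_2&b_3\\\hline
a_1&3,0&3,0&3,0\\
a_2&1,2&2,1&2,1\\
a_3&1,2&0,4&4,3
\end{array}
\]
Both utility functions are regular. They are injective on $Z$, and a choice that is admissible on $D$ is the unique best reply to some element of $D$, except when $D=\{a_1\}$ and all columns are duplicates.

Iterated admissibility removes $a_2$ and $b_3$, and then $a_3$ and $b_1$. It leaves $(a_1,b_2)$.

Every type of player 2 prefers $b_2$ to $b_3$. Hence a type of player 1 that respects preferences ranks $a_1$ above $a_2$ and $a_2$ above $a_3$. A $2$-respectful type of player 2 therefore chooses $b_1$. So $P$ and $H$ leave $(a_1,b_1)$.

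Thus no type of player 2 expresses both common assumption of rationality, in the usual sense, and common full belief in respect of preferences. Nevertheless all three concepts give the outcome $(3,0)$.

\medskip
To prove the theorems we first study elimination without reference to types. We need three notions for tables.

\emph{Reduction.} Write $X\to Y$ iff $Y\subseteq X$ and, for all $i$, $v$ and $\mu\in\Delta(X_{-i})$, the set $Y_i(v)$ contains a maximizer of $v(\cdot,\mu)$ over $X_i(v)$. A \emph{reduction sequence} is a sequence $X^0\to X^1\to\cdots$ with $X_i^0(v)=C_i$. By induction on $k$, a decreasing sequence of tables starting from $X^0$ is a reduction sequence iff, for all $k$, $i$ and $v$,
\begin{equation}\label{red}
X_i^{k+1}(v)\text{ contains a $v$-best reply to each belief in }\Delta(X^k_{-i}).
\end{equation}
The beliefs at which a given finite set contains a maximizer form a closed set. So it suffices to check these conditions on a dense set of beliefs.

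\emph{Equivalence.} Write $X\approx Y$ iff there are relations $R_i(v)\subseteq X_i(v)\times Y_i(v)$, each projecting onto both factors, such that $z(c)=z(c')$ whenever $(c_i,c_i')\in\bigcup_vR_i(v)$ for every $i$. Composing relations shows that $\approx$ is an equivalence relation. Equivalent tables embed in each other.

\emph{Maximal reduction.} Let $E(X)_i(v)$ consist of those $c_i\in X_i(v)$ for which, at some $\mu\in\Delta(X_{-i})$, the maximizers of $v(\cdot,\mu)$ over $X_i(v)$ are exactly the $X_{-i}$-duplicates of $c_i$ in $X_i(v)$. We call $\mu$ a \emph{witness} for $c_i$. Put $E^0=P^0$ and $E^{k+1}=E(E^k)$.

\hd{Lemma 3.1 (Triangle property).} \emph{Let every $U_i$ be tie-free.}

\noindent\emph{(a) $E(X)$ is a table and $X\to E(X)$.}

\noindent\emph{(b) If $X\to Y$, then $Y\to Y\cap E(X)$ and $Y\cap E(X)\approx E(X)$.}

\noindent\emph{(c) Let $X\approx X'$. Then $E(X)\approx E(X')$. If $X\to Y$, there is $Y'$ with $X'\to Y'$ and $Y\approx Y'$.}

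\hd{Proof.} (a) Two choices that are not $X_{-i}$-duplicates have different $v$-payoffs against some element of $X_{-i}$. They therefore tie only on a nowhere dense subset of $\Delta(X_{-i})$. At a dense set of beliefs, all maximizers are thus duplicates of one another and belong to $E(X)_i(v)$.

(b) Put $Y'=Y\cap E(X)$, and let $\mu$ be a witness for $c_i\in E(X)_i(v)$. The set $Y_i(v)$ contains a maximizer at $\mu$. This is an $X_{-i}$-duplicate of $c_i$ with the same witness, so it lies in $Y'_i(v)$. By (a), $Y'_i(v)$ then contains a maximizer over $X_i(v)$ at each belief in $\Delta(X_{-i})$. Hence $Y\to Y'$.

Relate the members of $Y_i'(v)$ and $E(X)_i(v)$ that are $X_{-i}$-duplicates. One can pass between two related profiles by changing one coordinate at a time inside $\prod_iX_i$, and no step changes the outcome. Hence $Y'\approx E(X)$.

(c) Given a belief on $X_{-i}$, move the mass of each profile to a related profile in $X'_{-i}$. Related choices of $i$ have the same expected utilities under the two beliefs. The same can be done starting from $X'_{-i}$. Moreover, two choices are $X_{-i}$-duplicates iff choices related to them are $X'_{-i}$-duplicates. So, of two choices related by $R_i(v)$, one has a witness iff the other does. Restricting the relations gives $E(X)\approx E(X')$.

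For the second claim, let $Y_i'(v)$ consist of the choices related by $R_i(v)$ to a member of $Y_i(v)$. Transporting beliefs from $X'_{-i}$ gives $X'\to Y'$, and restricting the relations gives $Y\approx Y'$. //

\hd{Lemma 3.2 (No reduction is faster).} \emph{Let every $U_i$ be tie-free, and let $(X^k)$ be a reduction sequence.}

\noindent\emph{(a) For every $k$, $E^k$ is equivalent to a subtable of $X^k$. In particular, it embeds in $X^k$.}

\noindent\emph{(b) If $E(X^k)=X^k$, then $X^k\approx E^m$ for all $m\ge k$.}

\hd{Proof.} Write $X\Rightarrow Y$ iff $X\to Y'$ for some $Y'\approx Y$. By Lemma 3.1(c), both $\Rightarrow$ and $E$ are well defined on equivalence classes. Let $\Rightarrow^*$ be the reflexive and transitive closure of $\Rightarrow$ on these classes.

By Lemma 3.1(b), $X\Rightarrow Y$ implies $Y\Rightarrow E(X)$. Applying this implication to its own conclusion gives $E(X)\Rightarrow E(Y)$. Thus $E$ preserves $\Rightarrow^*$.

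We claim that $X^k\Rightarrow^*E^k$. This is clear for $k=0$. If it holds for $k$, then
\[
X^{k+1}\Rightarrow E(X^k)\Rightarrow^*E(E^k)=E^{k+1}.
\]
By Lemma 3.1(c), a chain of $\Rightarrow$-steps from $X^k$ can be realized by $\to$-steps between subtables of $X^k$. This proves (a).

If $E(X^k)=X^k$ and $X^k\to Y$, then $Y=Y\cap E(X^k)\approx X^k$. So no other class can be reached from that of $X^k$. Since $X^k\Rightarrow^*E^k\Rightarrow^*E^m$, (b) follows. //

\medskip
We now show that the three epistemic hierarchies produce reduction sequences. The next three lemmas make no assumption on ties. We will take disjoint unions of finitely many models and add new types to a model. Neither operation changes the properties of the existing types.

\hd{Observation 3.1 (Completing a belief).} \emph{Let $W_j\subseteq\Theta_j$ be nonempty for $j\ne i$. Any finite sequence of distributions on the rational profiles in $C_{-i}\times W_{-i}$ can be continued to a lexicographic belief on $C_{-i}\times W_{-i}$ that is cautious and respects preferences.}

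\hd{Proof.} Let the \emph{rank} of $(c_{-i},\theta_{-i})$ be the sum, over $j\ne i$, of the number of choices that $\theta_j$ prefers to $c_j$. For $r=0,1,\dots$ up to the largest rank, append the uniform distribution on the profiles in $C_{-i}\times W_{-i}$ of rank at most $r$. The belief is now cautious. If one choice in a profile is replaced by a worse one, the rank rises. The new profile is not rational, so it is absent from the initial sequence and first appears after the old one. //

\hd{Lemma 3.3 (Respect of preferences leaves the primary belief free).} \emph{$(P^k)$ is a reduction sequence.}

\hd{Proof.} We prove (\ref{red}), and with it nonemptiness, by induction on $k$. Let $\mu\in\Delta(P^k_{-i})$. It suffices to find a $k$-respectful type with utility function $v$ whose first distribution has marginal $\mu$ on choices. Every optimal choice of that type is a $v$-best reply to $\mu$.

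For $k=0$, take any model and any $\theta_{-i}$ in it. Use $\mu$, followed by the uniform distribution, on $C_{-i}\times\{\theta_{-i}\}$.

For $k\ge1$, take a model that contains, for each $j\neq i$ and $c_j\in P_j^k$, a $(k-1)$-respectful type for which $c_j$ is optimal. Let $W_j$ be the set of these types. Pairing each choice with its type lifts $\mu$ to a distribution on rational profiles. Complete it by Observation 3.1. The resulting type is $k$-respectful. //

\hd{Lemma 3.4 (Finite convergence).} \emph{For all large $k$ we have $P^k=P$, $A^k=A$ and $H^k=H$.}

\hd{Proof.} Say that a type has \emph{order $k$} iff it is $k$-respectful, in the case of $P$, or has degree at least $k$, in the other two cases. Let $\mathcal R_j^k$ be the set of rankings held by player $j$'s types of order $k$. These finite sets decrease, so they are constant from some $K$ on. In the last two cases, the sets $Q_j^{k+1}$ are then also constant for $k\ge K$.

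Let $\theta^*$ have order $K+1$. It suffices to construct a type with the same utility function and ranking that lies in a proper model, in the case of $P$, or has every degree, in the other cases.

Take a model of the relevant class that contains $\theta^*$ and, for each $j$ and $\rho\in\mathcal R_j^K$, a type $\theta_j^\rho$ of order $K+1$ with ranking $\rho$. For each type $\theta$ of order $K+1$ in this model, add a copy $\hat\theta$ with the same utility function. For an original type $\theta_j$, put
\[
\pi(\theta_j)=
\begin{cases}
\hat\theta_j^{\rho}&\text{if $\theta_j$ has order $K$ and ranking $\rho$,}\\
\theta_j&\text{if $\theta_j$ does not have order $K$.}
\end{cases}
\]
Let the belief of $\hat\theta$ be the image of the belief of $\theta$ under $\pi$, with choices unchanged.

A copy has the same marginals on choices as its original, and hence the same ranking. So $\pi$ preserves rankings. The level of a profile for $\hat\theta$ is the least level of its preimages for $\theta$. It follows that caution and respect of preferences pass from $\theta$ to $\hat\theta$.

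In the case of $P$, copies deem only copies possible. They therefore form a proper model containing $\hat\theta^*$.

In the other cases, the enlarged model is in $\mathcal M$. Suppose inductively that all copies have degree at least $k$, and put $m=\min\{k,K\}$. Then $\pi(\theta_j)$ has degree at least $k$ iff $\theta_j$ has degree at least $m$. Hence a profile is $m$-good iff its image is $k$-good. Each copied type satisfies (A1) and (A2) for $m$, and $Q_j^{m+1}=Q_j^{k+1}$ for all $j$. So its copy satisfies them for $k$, and has degree at least $k+1$. //

\hd{Lemma 3.5 (Assumption of rationality).} \emph{Let $\mathcal M$ be either class.}

\noindent\emph{(a) For $k\geq1$, $Q^k$ is a table, and $Q_i^{k+1}(v)$ contains a $v$-best reply to each belief in $\Delta(Q^k_{-i})$.}

\noindent\emph{(b) For $k\ge0$, each choice in $Q_i^{k+1}(v)$ is $v$-admissible on $C_{-i}$ and on $Q^\ell_{-i}$ for $1\le\ell\le k$.}

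\noindent\emph{(c) For the class of all models the converse of (b) holds. That is, (\ref{ia}) is valid.}

\hd{Proof.} (a) $Q^1$ is $P^1$ or $P$, so it is a table by Lemmas 3.3 and 3.4. Suppose that $Q^1,\dots,Q^k$ are tables, and let $\mu^\ell$ have support $Q^\ell_{-i}$ for $\ell=1,\dots,k$.

Take a model in $\mathcal M$ in which, for every $j$ and $\ell\le k$, each choice in $Q_j^\ell$ occurs in an $(\ell-1)$-good pair. Let $F^\ell$ be the set of $(\ell-1)$-good profiles of $i$'s opponents in this model. Then $F^k\subseteq\dots\subseteq F^1$, and $F^\ell$ projects onto $Q^\ell_{-i}$. Choose a distribution $\lambda^\ell$ with support $F^\ell$ and marginal $\mu^\ell$.

Complete $(\lambda^k,\dots,\lambda^1)$ by Observation 3.1, with $W_j=\Theta_j$, and add a type with this belief and utility function $v$. The new type respects preferences, so the model stays in $\mathcal M$. Its first $k-\ell+1$ distributions cover exactly $F^\ell$. Hence it satisfies (A1) and (A2) for $0,\dots,k-1$, and has degree at least $k$. Its optimal choices lie in $Q_i^{k+1}(v)$ and are $v$-best replies to $\mu^k$. The possible beliefs $\mu^k$ are dense in $\Delta(Q^k_{-i})$, which proves (a).

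(b) Let $c_i$ be optimal for a type of degree at least $k$, with utility function $v$ and belief $(\lambda_1,\lambda_2,\dots)$. Let $1\le\ell\le k$. By (A2), some initial segment $(\lambda_1,\dots,\lambda_m)$ covers exactly the $(\ell-1)$-good profiles that are deemed possible. By (A1), these project onto $Q^\ell_{-i}$. For small $\varepsilon>0$, the choice $c_i$ is a $v$-best reply to the normalized marginal of $\sum_{r\le m}\varepsilon^r\lambda_r$. By caution, the same argument applied to the whole belief gives admissibility on $C_{-i}$.

(c) Let $c_i$ be a $v$-best reply to a belief $\mu^\ell$ with support $A^\ell_{-i}$, for each $\ell=0,\dots,k$. In the construction of (a), replace the completion by one distribution with support $C_{-i}\times\Theta_{-i}$ and marginal $\mu^0$. The new type is cautious and has degree at least $k$. Since $c_i$ is a best reply at every level, it is optimal. //

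\medskip
By Lemmas 3.3--3.5, each of the following is a reduction sequence, and they are eventually constant at $P$, $A$ and $H$ respectively:
\begin{equation}\label{seqs}
(P^k),\qquad (A^k),\qquad P^0\to\dots\to P=H^1\to H^2\to\cdots .
\end{equation}

\hd{Lemma 3.6 (Iterated admissibility is the fastest reduction).} \emph{If every $U_i$ is regular, then $A_i^k=E_i^k$ for all $i$ and $k$. If each function in each $U_i$ is regular, then $A^k=E^k$ as tables.}

\hd{Proof.} Suppose that $A_j^\ell=E_j^\ell$ for all $j$ and $\ell\le k$.

Let $c_i\in E_i^{k+1}(v)$ and $\ell\le k$. Then $c_i\in E_i^{\ell+1}(v)$. A witness remains a witness after a small perturbation, so $c_i$ maximizes over $E_i^\ell(v)$ at a belief with support $E^\ell_{-i}$. Since $(E^\ell)$ is a reduction sequence, $E_i^\ell(v)$ contains a $v$-best reply to that belief. So $c_i$ is itself a $v$-best reply. By (\ref{ia}), $c_i\in A_i^{k+1}(v)$.

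Conversely, let $c_i\in A_i^{k+1}(v)$, and take $v'$ as in Definition 2.3. By (\ref{ia}), $c_i$ is $v'$-essential on $E^\ell_{-i}$ for every $\ell\le k$. Induction on $\ell$ gives $c_i\in E_i^{k+1}(v')$. If $v$ is regular, we may take $v'=v$. //

\hd{Proof of Theorem 3.1.} (a) By Lemmas 3.2(a) and 3.3, $E^k$ embeds in $P^k$. By Lemma 3.6, so does $A^k$. For large $k$ these tables are $A$ and $P$.

(b) Put $Y=E(H)$. We first show that each $c_i\in H_i$ has an $H_{-i}$-duplicate in $Y_i$. Let $c_i\in H_i(v)$. By Lemmas 3.4 and 3.5(b), $c_i$ is $v$-admissible on $H_{-i}$. By regularity there are $v'\in U_i$ and $\mu\in\Delta(H_{-i})$ such that the $v'$-best replies to $\mu$ are exactly the $H_{-i}$-duplicates of $c_i$. By Lemmas 3.4 and 3.5(a), one of them lies in $H_i(v')$. It has $\mu$ as a witness, so it lies in $Y_i(v')$.

Replacing choices by these duplicates, one player at a time, shows that $H$ embeds in $Y$. It also shows two further facts. First, two choices in $H_i$ are $Y_{-i}$-duplicates iff they are $H_{-i}$-duplicates. Second, each belief on $H_{-i}$ can be replaced by a belief on $Y_{-i}$ without changing the expected utility of any choice in $H_i$. Hence every member of $Y_i(v)$ has a witness in the table $Y$, that is, $E(Y)=Y$.

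Follow the third sequence in (\ref{seqs}) until it reaches $H$, and continue with $H\to Y\to Y\to\cdots$. By Lemma 3.2(b), $Y\approx E^m$ for all large $m$. For such $m$ we have $E_i^m=A_i$, by Lemmas 3.4 and 3.6. So $A$ and $Y$ embed in each other. Since $Y\subseteq H$ and $H$ embeds in $Y$, the same is true of $A$ and $H$. //

\hd{Proof of Theorem 3.2.} We bend the utility function in favor of a given choice. For deterministic forms this is the familiar effect of risk aversion on dominance (Weinstein \cite{w16}).

Fix a tie-free $v$ and a choice $c_i$. We claim that there is $h\in\mathbb R^Z$ such that the following hold for all small $\eta>0$, all $\sigma\in\Delta(C_i)$ and all $d\in C_{-i}$:

\noindent(i) if $(v+\eta h)(\sigma,d)\ge(v+\eta h)(c_i,d)$, then $v(\sigma,d)\ge v(c_i,d)$;

\noindent(ii) if $v(\sigma,d)\ge v(c_i,d)$, then $(v-\eta h)(\sigma,d)\ge(v-\eta h)(c_i,d)$.

\noindent Moreover, both conclusions are strict unless $z(c_i',d)=z(c_i,d)$ for every $c_i'$ in the support of $\sigma$.

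In a deterministic form, take $h=-v^2$. On the convex hull of $v(Z)$, the function $x-\eta x^2$ is strictly increasing and strictly concave, and $x+\eta x^2$ is strictly increasing and strictly convex. Jensen's inequality gives (i) and (ii). Equality in either conclusion forces $v(c_i',d)=v(c_i,d)$ on the support of $\sigma$. The outcomes then agree because $v$ is tie-free.

In a tree form, let $h$ be the indicator of the terminal nodes that $c_i$ does not preclude. Then $h(c_i',d)\le1=h(c_i,d)$. If equality holds, each terminal node reached by $(c_i',d)$ is reached by $(c_i,d)$ with the same probability, so the outcomes agree. The claim follows.

Next, by the minimax theorem, $c_i$ fails to be $v$-essential on $D$ iff some $\sigma$, supported on choices that are not $D$-duplicates of $c_i$, satisfies $v(\sigma,d)\ge v(c_i,d)$ for all $d\in D$. This holds for every utility function.

(b) Let $v\in U_i$, and take $\eta$ so small that $v'=v+\eta h\in U_i$. Suppose that $c_i$ is not $v'$-essential on $D$. By (i), the corresponding $\sigma$ weakly dominates $c_i$ on $D$ under $v$. So $c_i$ is not $v$-admissible on $D$, as required.

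(a) Fix $c_i$ and $D$. Let $B$ be the set of tie-free $v$ for which $c_i$ is $v$-admissible but not $v$-essential on $D$. If $v\in B$, then by (ii) $c_i$ is weakly dominated on $D$ under $v-\eta h$ for all small $\eta>0$. So $B$ has empty interior.

The set $B$ is defined by a first-order formula over the reals, and is therefore semi-algebraic by the Tarski--Seidenberg theorem. A semi-algebraic set with empty interior lies in the zero set of a nonzero polynomial. There are finitely many pairs $(c_i,D)$, and the functions with ties lie in finitely many hyperplanes. This proves (a). //

\hd{Proof of Theorem 3.3.} Nonemptiness follows from Lemmas 3.4 and 3.5(a). Take $m$ so large that the second and third sequences in (\ref{seqs}) have reached $A$ and $H$. In the tie-free case, Lemma 3.2(a) shows that $E^m$ embeds in both. Finally, $z(E^m)\neq\emptyset$ and $H\subseteq P$. //

\medskip
The remaining examples, all with complete information, mark the limits of the theorems.

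\hd{Example 3.2 (Ties can separate the outcomes).} In Example 3.1, add $10$ to player 1's payoffs in column $b_2$, and let $Z$ again be the set of payoff vectors. No type's ranking changes, so $A$, $P$ and $H$ do not change. The only iteratively admissible outcome is now $(13,0)$, and the only properly rationalizable one is $(3,0)$. Player 2's utility function is no longer tie-free.

\hd{Example 3.3 (Theorem 3.1 needs regularity).} Let $Z=C$ and consider
\[
\begin{array}{c|cccc}
 &b_1&b_2&b_3&b_4\\\hline
a_1&4,2&0,3&1,1&0,0\\
a_2&2,3&2,2&0,1&3,0\\
a_3&0,3&4,2&2,1&1,0
\end{array}
\]
Both utility functions are tie-free. Iterated admissibility removes only $b_3$ and $b_4$. The choice $a_2$ ties with $\frac12a_1+\frac12a_3$ against $b_1$ and $b_2$, and is worse against $b_3$. Every type of player 2 prefers $b_3$ to $b_4$. So a type that respects preferences prefers $a_1$ or $a_3$ to $a_2$. The outcome $(a_2,b_1)$ is thus iteratively admissible but not properly rationalizable.

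\hd{Example 3.4 (Theorem 3.3 fails for proper equilibrium).} Let $Z=C$ and consider the tie-free game
\[
\begin{array}{c|cccc}
 &b_1&b_2&b_3&b_4\\\hline
a_1&6,3&0,9&3,12&0,4\\
a_2&4,5&2,7&1,6&4,4\\
a_3&2,7&4,5&2,0&5,4\\
a_4&0,9&6,3&6,-6&3,4
\end{array}
\]
For mixed choices $x$ and $y$, put $p=x(a_1)+\frac23x(a_2)+\frac13x(a_3)$ and $\kappa=3(y(b_4)-y(b_3))$. The columns pay $9-6p$, $3+6p$, $18p-6$ and $4$. The payoffs $r_1,\dots,r_4$ of the rows satisfy
\[
r_2=\tfrac13(2r_1+r_4)+\kappa,\qquad r_3=\tfrac13(r_1+2r_4)+\kappa .
\]
The admissible columns are $b_1,b_2,b_3$, and $\kappa<0$ for every belief with that support. Hence $A_1\subseteq\{a_1,a_4\}$.

Every Nash equilibrium has $p=\frac12$. Indeed, $p<\frac12$ leads to $b_1$ and then to $a_1$, while $p>\frac12$ leads to $b_2$ or $b_3$ and then to $a_4$. Near $p=\frac12$, column $b_4$ is better than $b_3$. So $\kappa>0$ along any sequence of $\varepsilon$-proper equilibria converging to a proper equilibrium.

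If $a_1$ had positive limit probability, it would eventually be a best reply along the sequence. Then $r_1\ge r_2$ gives $r_1>r_4$ and $r_2>r_3$. So $a_3$ and $a_4$ would vanish, and the limit would have $p\ge\frac23$. The same argument excludes $a_4$. Thus proper equilibria use only $a_2$ and $a_3$, and put probability zero on the iteratively admissible outcomes.

\section{Concluding Remarks}

The inclusion in Theorem 3.1 can be strict. Consider the battle of the sexes with rows $(3,1),(0,0)$ and $(0,0),(1,3)$, and give player 1 an outside option with payoffs $(2,2)$. The outside option is a proper equilibrium outcome, but only $(3,1)$ is iteratively admissible. For generic utilities, then, assumption of rationality can remove outcomes that respect of preferences allows. By Theorem 3.1(b), respect of preferences removes no outcome that assumption of rationality allows, even when it has priority.

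If each possible utility function is regular, Lemmas 3.2 and 3.6 give embeddings that preserve utility functions. Hence
\[
z\big(\textstyle\prod_iA_i(v_i)\big)\subseteq z\big(\textstyle\prod_iP_i(v_i)\big)
\]
at every profile $(v_i)_i$. On such a domain, a finite mechanism that implements a social choice function in properly rationalizable choices also implements it in iteratively admissible choices.

The inclusion also satisfies the invariance requirement of \cite{km}. Let the sets $U_i$ be regular, add finitely many mixed choices to the game as new pure choices, and let $\tilde P^k$ be the resulting tables. If a mixture is optimal for a type, so is each choice in its support. Hence the original choices in $\tilde P^k$ form a reduction sequence of the original game. By Lemmas 3.2 and 3.6, every iteratively admissible outcome of the original game is properly rationalizable in each such enlargement.

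We have not settled the equilibrium version for generic utilities, since Example 3.4 uses ties with mixtures. We do not know whether, in every deterministic game form and for almost all utilities, some proper equilibrium produces only iteratively admissible outcomes.

\end{document}
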